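# CUBIC TRANSFORMATION KERNEL DENSITY ESTIMATORS AND THE EXACT ASYMPTOTIC MINIMAX RISK UNDER SMALL NEGATIVE WEIGHT

Claude

*Autonomous unpublished manuscript*

A transformation kernel density estimator (TKDE) built on a cubic Taylor polynomial is non-negative, but its equivalent kernel has negative lobes. Their area is small when the second bandwidth is much smaller than the pilot bandwidth. We ask whether this is the best use of a small amount of negative weight. We minimize the maximal mean squared error at a point over all estimators, linear or not, whose equivalent kernel (Hájek projection) has negative weight at most $\lambda_n$. For Sacks–Ylvisaker classes of smoothness $2<s\le4$, with the density bounded away from zero at the point, and for $n^{-2/5}\ll\lambda_n\ll1$, we find the asymptotic minimax risk with its exact constant. The constant is given by the critical parameter of a differential equation, and TKDEs with a cubic transformation come arbitrarily close to it. The Taylor cubic, with smooth kernels and bandwidths of specified orders, attains the rate. Like every linear estimator, it misses the constant.

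KEYWORDS: Bias reduction, equivalent kernel, exact minimax constant, information inequality, negative weights, transformation of data.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be drawn independently from a density $f$, whose value at a point $x$ is to be estimated. A kernel density estimator (KDE) with a non-negative kernel has in general a mean squared error of order at least $n^{-4/5}$ (Rosenblatt, 1956). Kernels with negative lobes do better, at the price of letting some observations count against the estimate. Several nonlinear methods improve the rate and keep the estimate non-negative (see Jones and Signorini, 1997). One of them is the TKDE of Ruppert and Cline (1994), whose asymptotics were worked out by Hössjer and Ruppert (1995).

Hössjer and Ruppert (1994) studied the local version

$$\hat f(x;g,h)=\frac{g'(x)}{nh}\sum_{i=1}^nK\Big(\frac{g(x)-g(X_i)}h\Big)\,I\Big(|x-X_i|\le\frac{2h}{g'(x)}\Big),\tag{1.1}$$

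which is set to zero if $g'(x)\le0$. They took $K\ge0$, $h=h_2$ and

$$g(z)=\sum_{j=1}^m\hat f_1^{(j-1)}(x)\frac{(z-x)^j}{j!},\tag{1.2}$$

where $\hat f_1$ is a pilot KDE with bandwidth $h_1$. The rate first improves at $m=3$. For this $m$, their Theorem 1 shows that the leading stochastic term is that of a KDE with bandwidth $h_1$ and kernel

$$\alpha^{-1}K(\cdot/\alpha)-\tfrac12\alpha^2\mu_2(K)K'',\qquad \alpha=\frac{h_2}{f(x)h_1},\qquad\mu_2(K)=\int u^2K(u)\,du.\tag{1.3}$$

Thus negative weights return exactly when the rate improves.

Their best rate uses $h_1\asymp h_2$, but their conditions also admit $h_2=o(h_1)$. Then (1.3) is a narrow positive spike together with a wide correction whose area is of order $\alpha^2$. The estimator gives up some accuracy and uses much less negative weight. This suggests two questions:

- How accurate can an arbitrary estimator be with the same negative weight?
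- Is the Taylor polynomial the best cubic to use in (1.1)?

We answer both for densities of smoothness $2<s\le4$ at $x$ and negative weight $n^{-2/5}\ll\lambda\ll1$, under the conditions of Section 2. The minimax mean squared error is asymptotically a constant times

$$n^{-2s/(2s+1)}\lambda^{-(s-2)/(2s+1)},$$

and we determine the constant. No estimator does asymptotically better than (1.1) with a well chosen cubic $g$. The Taylor cubic attains the rate, but its constant is at best that of the linear estimators, which is strictly larger.

The closest earlier work concerns the problem without a constraint. Sacks and Ylvisaker (1981) found the optimal kernels for the classes used here. Sacks and Strawderman (1982) showed that linear minimax estimators can be improved, and Donoho and Liu (1991) bounded the possible gain by the factor $5/4$. As far as we know, the exact constant of that problem is still unknown. Low (1995) and Derumigny and Schmidt-Hieber (2023) bounded the trade-off between bias and variance for arbitrary estimators. We know of no published minimax result that takes the negative weight of a nonlinear density estimator into account.

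Several of our tools are classical. Turning the information inequality into a differential inequality for the bias goes back to Hodges and Lehmann (1951), and Brown and Farrell (1990) and Brown and Low (1991) used it in curve estimation. We combine it with the extremal property of the kernel of Epanechnikov (1969). Kernels of the form (1.3) also arise in linear bias correction (Jones and Foster, 1993), and balancing the norm of a differentiation formula against its error is the problem of Stechkin (1967). The main new step is to show that our differential inequality is sharp over the whole class. This is done by building an estimator from the value function of a control problem.

Section 2 contains the assumptions and notation. In Section 3 we state the results, comment on them and prove them. Four lemmas are left to the appendix.

## 2. REGULARITY CONDITIONS AND NOTATION

We take $x=0$ and assume the following.

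(A1) The numbers $2<s\le4$, $M,A,r>0$ and $0<a_0<a\le1/(2r)$ are fixed. The class $\mathcal F$ consists of the probability densities on the line such that

$$f(z)=\sum_{0\le j<s}c_jz^j+\varrho(z),\qquad|\varrho(z)|\le M|z|^s\quad\text{for }|z|\le r,$$

where $a_0\le c_0\le a$ and $|c_j|\le A$ for $j\ge1$. We put $c_3=0$ if $s\le3$.

(A2) The kernel $K$ and the pilot kernel $K_1$ are symmetric, infinitely differentiable probability densities supported on $[-1,1]$. They do not depend on $n$.

(A3) The bound $\lambda=\lambda_n$ satisfies $\lambda\to0$ and $n^{2/5}\lambda\to\infty$.

All $O$ and $o$ terms are uniform in $f\in\mathcal F$. We write $C$ for a generic constant and $u^\pm=\max(\pm u,0)$.

The *equivalent kernel* of a square integrable statistic $T$ is

$$k_f(z)=E_fT+\sum_{i=1}^n\{E_f(T\mid X_i=z)-E_fT\}.$$

The statistic $n^{-1}\sum k_f(X_i)$ is the $L_2$ projection of $T$ on the *linear* estimators $n^{-1}\sum k(X_i)$ (cf. Hájek, 1968). In particular, a linear estimator has $k_f=k$. For every $T$,

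$$\int k_ff=E_fT,\qquad\operatorname{Var}_fk_f(X_1)\le n\operatorname{Var}_fT.\tag{2.1}$$

We define the negative weight, the risk and the constrained minimax risk by

$$\Lambda(T)=\sup_{f\in\mathcal F}\frac1{f(0)}\int k_f^-f,\qquad R(T)=\sup_{f\in\mathcal F}E_f\{T-f(0)\}^2,\qquad R_n(\lambda)=\inf_{\Lambda(T)\le\lambda}R(T).$$

For a KDE with a compactly supported kernel and bandwidth tending to zero, $\Lambda$ tends to the area of the negative lobes.

To describe the constants, let $\gamma>0$ and put

$$S(y)=(1-y^2)^{-2},\qquad v_\gamma(t)=\Big(\frac{2t}{s\gamma}\Big)^{2/(s-2)},\qquad V_\gamma(t)=\int_0^tv_\gamma(u)\,du.$$

Then

$$V_\gamma(t)=\max_{v\ge0}\,(tv-\gamma v^{s/2}),\qquad\gamma v^{s/2}=\max_{t\ge0}\,\{tv-V_\gamma(t)\},\tag{2.2}$$

and the first maximum is attained at $v_\gamma(t)$. Let $\beta_\gamma$ be the maximal solution, for $t\ge0$ and with values in $(-1,1)$, of

$$\beta'(t)=S(\beta(t))-v_\gamma(t),\qquad\beta(0)=0.\tag{2.3}$$

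Let $\mathcal N$ be the set of $\gamma$ for which $\beta_\gamma$ takes a negative value, and define

$$\gamma^*=\sup\mathcal N,\qquad\gamma^0=\max_{0\le y\le1}y(1-y^2)^s=\frac{(2s)^s}{(2s+1)^{s+1/2}}.$$

The last maximum is attained at $y_0=(2s+1)^{-1/2}$. Both constants depend only on $s$, and Lemma A.1 shows that $\gamma^0<\gamma^*\le1$.

For a given $\gamma$ we use an error scale and two length scales,

$$\varepsilon=\varepsilon_n(\gamma)=\Big\{\frac M\gamma\Big(\frac{3a}{5\sqrt5\,n}\Big)^s\lambda^{-(s-2)/2}\Big\}^{1/(2s+1)},\qquad\sigma=\frac{3a}{5\sqrt5\,n\varepsilon^2},\qquad L=\frac\sigma{\sqrt\lambda}.$$

Their orders do not depend on $\gamma$. By (A3), $L\asymp(n\lambda^{5/2})^{-1/(2s+1)}\to0$, and

$$\lambda ML^s=\gamma\varepsilon,\qquad(n\sigma)^{-1/2}\asymp\varepsilon=o(n^{-2/5}),\qquad\sigma^s=o(\varepsilon).\tag{2.4}$$

A *cubic TKDE* is an estimator (1.1) in which $g/h$ is a polynomial of degree at most three with data-dependent coefficients. A *Taylor estimator* is the special case (1.2) with $m=3$, pilot kernel $K_1$, and non-random bandwidths $h_1\asymp L$ and $h_2\asymp\sigma$.

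## 3. THE MAIN RESULTS

THEOREM 1. Under (A1) and (A3),

$$R_n(\lambda)=(1+o(1))\,\varepsilon_n(\gamma^*)^2.$$

Moreover, for every $\eta>0$ there is a cubic TKDE $T_n$, with kernels as in (A2), such that $\Lambda(T_n)\le\lambda$ and $R(T_n)\le(1+\eta)\varepsilon_n(\gamma^*)^2$ for all large $n$.

THEOREM 2. Assume (A1)–(A3).

(i) Every Taylor estimator has $\Lambda(T_n)=O(\lambda)$ and $R(T_n)=O(R_n(\lambda))$.

(ii) If $T_n$ is a Taylor estimator or a linear estimator, and $\Lambda(T_n)\le\lambda$, then

$$\liminf_{n\to\infty}\frac{R(T_n)}{R_n(\lambda)}\ge\Big(\frac{\gamma^*}{\gamma^0}\Big)^{2/(2s+1)}>1.$$

(iii) Let $\eta>0$. If $a-a_0$ and $A$ are small enough, some Taylor estimator has $\Lambda(T_n)\le\lambda$ and $R(T_n)\le(1+\eta)\varepsilon_n(\gamma^0)^2$ for all large $n$.

We comment on the results first and prove them afterwards.

*Remark 1.* For $s=4$, Theorem 1 reads

$$R_n(\lambda)\sim\Big(\frac M{\gamma^*\lambda}\Big)^{2/9}\Big(\frac{3a}{5\sqrt5\,n}\Big)^{8/9},$$

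and (2.3) becomes $\beta'=(1-\beta^2)^{-2}-t/(2\gamma)$. Here $\gamma^0=0.208\ldots$. A rough numerical integration, not used in the proofs, gives $\gamma^*\approx0.30$. The minimax risk is then about $0.92\,\varepsilon_n(\gamma^0)^2$.

As $s\downarrow2$, $v_\gamma(t)$ tends to $0$ for $t<\gamma$ and to $\infty$ for $t>\gamma$. Hence $\gamma^*\to\int_0^1dy/S(y)=8/15$, and the corresponding ratio tends to $(6/5^{3/2})^{2/5}\approx0.78$.

*Remark 2.* Equation (2.3) can be read as follows, with $t$ a rescaled value of $f''(0)$. A bias $\varepsilon\beta$ leaves room for a variance $\varepsilon^2(1-\beta^2)$. This forces the positive part of the equivalent kernel to have second moment at least $\sigma^2S(\beta)$, so the rescaled bias grows with $t$ at rate $S(\beta)$. The negative weight can offset at most $v_\gamma(t)$ of this growth.

Nonlinearity helps because the shape of $f$ at distance $L$ can be estimated with negligible noise. An estimator can therefore know its own bias. It cannot subtract that bias without using more negative weight, but it can widen its central kernel when the bias is large and narrow it when the bias is small.

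*Remark 3.* Letting $\lambda\to0$ slowly in Theorem 1 shows that any sequence with $R(T_n)=O(n^{-2s/(2s+1)})$ has $\liminf\Lambda(T_n)>0$. The negative lobes in (1.3) thus have a counterpart in every estimator that attains this rate on $\mathcal F$.

*Remark 4.* The estimator in Theorem 1 uses the values of $s$, $M$, $a_0$ and $a$, and it involves a function that is not given in closed form. We make no claim about the constant for fixed $\lambda$, for $s>4$, or for integrated risk.

*Proof of Theorem 1.*

*A differential inequality.* Fix $0<\nu<\gamma$ and let $\varepsilon=\varepsilon_n(\gamma)$. Suppose that $\Lambda(T_n)\le\lambda$ and $R(T_n)\le\varepsilon^2$ along a subsequence, to which we restrict attention. Put $a_n=a-(\varepsilon/\lambda)^{1/2}$, which tends to $a$. For real $t$ define

$$\psi_t(v)=\int_0^t\min\{v,v_\nu(|u|)\}\,du,\qquad\rho_t(z)=\Big\{a_n+\frac\varepsilon\lambda\psi_t\Big(\frac{z^2}{L^2}\Big)\Big\}I\Big(|z|\le\frac1{2a_n}\Big).$$

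Let $Z_t=\int\rho_t$ and $f_t=\rho_t/Z_t$. The estimates below are uniform for $t$ in bounded sets, and integrals in $z$ run over the common support.

We have $Z_t=1+O(\varepsilon/\lambda)$. Hence $f_t/a\to1$ uniformly on the support, and $a_0\le f_t(0)\le a$ for large $n$. By (2.2),

$$|tv-\psi_t(v)|=\int_0^{|t|}\{v-v_\nu(u)\}^+du\le\nu v^{s/2}.$$

So $f_t$ has $c_1=c_3=0$, $c_2=O(L^{s-2})$ and, by (2.4), $|\varrho(z)|\le\nu M|z|^s/(\gamma Z_t)$. Thus $f_t\in\mathcal F$ for large $n$.

Put

$$B_n(t)=Z_t\{E_tT_n-f_t(0)\}/\varepsilon,\qquad Q_n(t)=\operatorname{Var}_tT_n/\varepsilon^2,$$

so that

$$B_n(t)^2+Q_n(t)\le1+o(1).\tag{3.1}$$

Since $f_0$ is uniform, $T_n$ is Lebesgue integrable on the $n$-fold product of the support. We may therefore differentiate

$$Z_tE_tT_n=Z_t^{1-n}\int T_n\prod_i\rho_t(z_i)\,dz_i$$

under the integral sign. The derivative is $\int k_t\,\partial_t\rho_t$, where $k_t=k_{f_t}$. As $Z_tf_t(0)=a_n$ and $\sigma^2=\lambda L^2$, we get

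$$B_n'(t)=\sigma^{-2}\int k_t(z)\min\{z^2,L^2v_\nu(|t|)\}\,dz.\tag{3.2}$$

The constraint on $\Lambda$ and (2.1) give

$$\int k_t^-\le(1+o(1))\lambda,\qquad\int k_t^+\ge1-o(1),\qquad\int k_t^2\le\frac{3\{Q_n(t)+o(1)\}}{5\sqrt5\,\sigma}.$$

The contribution of $k_t^-$ to (3.2) is therefore at least $-v_\nu(|t|)-o(1)$.

For the positive part, fix $\eta>0$ and let $h=\sqrt5\,\sigma/\{Q_n(t)+\eta\}$. Then $\int k_t^2\le3/(5h)$ for large $n$. Since $h^2/L^2\le5\lambda/\eta^2$, we have $h^2\le L^2v_\nu(|t|)$ outside a $t$-interval of length $o(1)$. For such $t$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\int k_t^+\min\{z^2,L^2v_\nu(|t|)\}&\ge h^2\int k_t^+-\int k_t^+(h^2-z^2)^+\\&\ge h^2(1-o(1))-\Big(\frac3{5h}\cdot\frac{16h^5}{15}\Big)^{1/2}=h^2\Big(\frac15-o(1)\Big).\end{aligned}$$

For the remaining $t$ the contribution of $k_t^+$ is non-negative. Integrating (3.2), we obtain for fixed $t_1<t_2$

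$$B_n(t_2)-B_n(t_1)\ge\int_{t_1}^{t_2}\big[\{Q_n(t)+\eta\}^{-2}-v_\nu(|t|)\big]\,dt-o(1).\tag{3.3}$$

*The lower bound.* Suppose that $\gamma>\gamma^*$, and choose $\gamma^*<\nu'<\nu<\gamma$. Relations (3.1) and (3.3) are preserved when $B_n(t),Q_n(t)$ are replaced by $-B_n(-t),Q_n(-t)$. We may thus assume that $B_n(0)\ge0$.

Let $B=\liminf B_n$ and $S(1)=\infty$. Apply Fatou's lemma to (3.3), use (3.1), and let $\eta\downarrow0$. This gives

$$Y(t):=\int_0^tS(B(u)^+)\,du-V_\nu(t)\le B(t)\le1,\qquad t\ge0.$$

Hence $Y(0)=0$ and $Y'\ge S(Y^+)-v_\nu$ almost everywhere.

Since $\nu'>\gamma^*$, the solution $\beta=\beta_{\nu'}$ is non-negative on its maximal interval. Since $v_{\nu'}\ge v_\nu$, Gronwall's inequality gives $Y\ge\beta$ there. Consequently $(Y-\beta)'\ge v_{\nu'}-v_\nu$, and

$$1\ge Y\ge\beta+V_{\nu'}-V_\nu.$$

The difference $V_{\nu'}-V_\nu$ increases strictly from $0$ to $\infty$. The last display is thus impossible if the maximal interval is infinite. It is also impossible if the interval is finite, because then $\limsup\beta=1$ at its right end. We conclude that $\liminf R_n(\lambda)/\varepsilon_n(\gamma^*)^2\ge1$.

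*Construction of the estimator.* Fix $\gamma\in\mathcal N$ and $0<\eta<1/2$. Lemma A.2 provides positive numbers $v_1,\dots,v_J$ and a smooth, compactly supported function $b:\mathbb R^J\to(-1,1)$ such that

$$\sum_{j=1}^Jv_j\,\partial_jb\ge S(b),\qquad\sum_{j=1}^J(\partial_jb)^+\le1\tag{3.4}$$

on a neighbourhood of the box $\mathcal X=\{\xi:|\xi_j|\le\gamma v_j^{s/2}\text{ for all }j\}$. Put $\Sigma=(1-\eta)S(b)$.

By smoothing the Epanechnikov kernel, choose $K$ as in (A2), positive on $(-1,1)$, with

$$\mu_2(K)^{1/2}\int K^2\le(1+\eta)\frac3{5\sqrt5}.$$

Let $v_0>0$ be a small constant, specified below, and let $z_j=L\sqrt{v_j}$ for $0\le j\le J$. Let $\hat f_1$ be the KDE with kernel $K$ and bandwidth $\sigma/2$. Define

$$\hat P_j=\tfrac12\{\hat f_1(z_j)+\hat f_1(-z_j)\}-\hat f_1(0)\quad(0\le j\le J),\qquad\hat P_{J+1}=\hat f_1(0),$$

$$\hat c_0=\max(\hat P_{J+1},a_0/2),\qquad\hat c_2=\frac{\hat P_0}{z_0^2},\qquad\hat\xi_j=\frac\lambda\varepsilon(z_j^2\hat c_2-\hat P_j)\quad(1\le j\le J).$$

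The estimator is $T_n=\hat f(0;g,w)$, where $g(z)=z+\alpha_3z^3$ and

$$w^2=\frac{\sigma^2\Sigma(\hat\xi)}{\mu_2(K)},\qquad\alpha_3=\frac1{3\hat c_0}\Big\{\hat c_2-\frac{\varepsilon\,b(\hat\xi)}{\sigma^2\Sigma(\hat\xi)}\Big\}.\tag{3.5}$$

For the analysis, put $\hat e=\sigma^2(\hat c_2-c_2)/\varepsilon$. Then

$$\hat e=\frac\lambda{\varepsilon v_0}(\hat P_0-c_2z_0^2),\qquad\hat\xi_j=v_j\hat e-\frac\lambda\varepsilon(\hat P_j-c_2z_j^2).\tag{3.6}$$

Convolution with a symmetric kernel changes a cubic only by a linear function. Therefore, for $0\le j\le J$,

$$|E\hat P_j-c_2z_j^2|\le M(z_j+\sigma)^s+M\sigma^s=\frac\varepsilon\lambda\{\gamma v_j^{s/2}+o(1)\}.$$

Write $\bar e=E\hat e$ and $\bar\xi=E\hat\xi$. It follows that

$$|\bar e|\le\gamma v_0^{s/2-1}+o(1),\qquad|\bar\xi_j|\le\gamma v_j^{s/2}+v_j|\bar e|+o(1).$$

Let

$$q_j=\partial_jb(\bar\xi)-\bar e\,\partial_j\Sigma(\bar\xi)\quad(1\le j\le J),\qquad q_0=\frac1{v_0}\Big\{\sum_{j=1}^Jv_jq_j-\Sigma(\bar\xi)\Big\}.$$

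Since $s>2$, we can make $\bar e$ as small as we please by the choice of $v_0$. Also $S(b)-\Sigma\ge\eta$. We can thus fix $v_0$ so that, for all large $n$ and all $f\in\mathcal F$, (3.4) holds at $\bar\xi$ and

$$|\Sigma(\bar\xi)\bar e|\le\eta,\qquad q_0\ge0,\qquad\sum_{j=1}^Jq_j^+\le1+\eta.\tag{3.7}$$

*The risk.* We apply Lemma A.4 with $\ell=\sigma$, and use its notation $D$, $\mathcal B$, $G$ and $\kappa_0$. By (2.4) and (3.6), $\hat\xi$ and $\hat e$ are affine functions of $D$ with bounded coefficients. On $\mathcal B$, $\hat c_2$ is bounded and $\hat c_0=c_0+O(\sigma^2)+L^sD_{J+1}$. Hence $w/\sigma$ and $\alpha_3$ are bounded there together with their first two derivatives, and $w/\sigma$ is bounded away from zero. Lemma A.3 and (3.5) give

$$G(D)=c_0+\frac{c_0}{\hat c_0}\,\varepsilon\{b(\hat\xi)-\Sigma(\hat\xi)\hat e\}+\sigma^2\Sigma(\hat\xi)\,c_2\Big(1-\frac{c_0}{\hat c_0}\Big)+O(\sigma^s).$$

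Since $\sigma^4+\sigma^2L^s=o(\varepsilon)$, this reduces to

$$G(D)=c_0+\varepsilon\{b(\hat\xi)-\Sigma(\hat\xi)\hat e\}+o(\varepsilon)(1+|D|),\tag{3.8}$$

and the first two derivatives of the remainder obey the same bound. Finally $0\le T_n\le C/\sigma$. All the hypotheses of Lemma A.4 hold, and it yields

$$|ET_n-c_0|\le\varepsilon\{|b(\bar\xi)|+\eta+o(1)\},\qquad\operatorname{Var}T_n\le\varepsilon^2\Big[\frac{1+\eta}{\sqrt{1-\eta}}\{1-b(\bar\xi)^2\}+o(1)\Big].$$

Thus $R(T_n)\le(1+C\eta)\varepsilon^2$ for large $n$, with an absolute constant $C$.

*The negative weight.* Let $\varphi$ be $K$ rescaled to bandwidth $\sigma/2$. For $j\le J$, the kernel of $\hat P_j$ is

$$\phi_j=\tfrac12\{\varphi(\cdot-z_j)+\varphi(\cdot+z_j)\}-\varphi,$$

and $E\hat P_j=O(L^2)$. Differentiate (3.8) at $D=0$, using (3.6). Lemma A.4 then shows that, in $L_1(f)$,

$$k_f=\kappa_0+\lambda q_0\phi_0-\lambda\sum_{j=1}^Jq_j\phi_j+o(\lambda).$$

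The multiples of $\varphi$ centred at zero add up to $O(\lambda)\varphi$. Since $w\ge\sigma/\sqrt2$, the function $\kappa_0$ exceeds a positive multiple of $1/\sigma$ on the support of $\varphi$, so it dominates these terms for large $n$. The bumps at $\pm z_0$ have non-negative coefficients by (3.7). Only the bumps at $\pm z_j$ with $j\ge1$ and $q_j>0$ remain. Since $f/c_0\to1$ uniformly on their supports,

$$\Lambda(T_n)\le\lambda\{1+\eta+o(1)\}.$$

Now carry out the construction with $\lambda/(1+2\eta)$ in place of $\lambda$. Then $\Lambda(T_n)\le\lambda$ for large $n$, and $\varepsilon$ changes by a factor $1+O(\eta)$. Taking $\eta$ small and $\gamma\in\mathcal N$ close to $\gamma^*$ completes the proof. □

*Proof of Theorem 2.* For a Taylor estimator, let $\hat c_j=\hat f_1^{(j)}(0)/j!$ and $\hat P_j=h_1^j\hat f_1^{(j)}(0)$ for $j=0,1,2$. In the notation (A.3),

$$w=h_2/\hat c_0,\qquad\alpha_2=\hat c_1/(2\hat c_0),\qquad\alpha_3=\hat c_2/(3\hat c_0).$$

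By (A1),

$$E\hat c_0-c_0=c_2\mu_2(K_1)h_1^2+O(h_1^s),\qquad E\hat c_1-c_1=3c_3\mu_2(K_1)h_1^2+O(h_1^{s-1}),$$

$$|E\hat c_2-c_2|\le\tfrac12Mh_1^{s-2}\int|u|^s|K_1''(u)|\,du.$$

We apply Lemma A.4 with $\ell=L$. Here $\hat c_j=E\hat c_j+L^sD_j/(j!\,h_1^j)$, which is $c_j+o(1)$ on $\mathcal B$. Lemma A.3 gives $G=c_0+\mu_2(K)h_2^2\Phi(\hat c)+O(\sigma^s)$, where

$$\Phi(\hat c)=\frac1{\hat c_0^2}\Big(c_2-\frac{3c_1\hat c_1}{2\hat c_0}+\frac{3c_0\hat c_1^2}{2\hat c_0^2}-\frac{c_0\hat c_2}{\hat c_0}\Big).$$

At $\hat c=(c_0,c_1,c_2)$ we have $\Phi=0$ and $\partial\Phi/\partial\hat c_2=-c_0^{-2}$. Put $\tau^2=\mu_2(K)h_2^2/c_0^2$. Then

$$\frac{\partial G}{\partial D_2}(0)=-\frac{\tau^2L^s}{2h_1^2}+o(\varepsilon).$$

The other first derivatives and all second derivatives are $o(\varepsilon)$ on $\mathcal B$. Also $0\le T_n\le C/(h_1h_2)$, so Lemma A.4 applies. The kernel of $\hat P_2$ is $h_1^{-1}K_1''(\cdot/h_1)$, its mean is $O(h_1^2)$, and $\int(K_1'')^+=\frac12\int|K_1''|$. We obtain

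$$|ET_n-c_0|\le\tfrac12M\tau^2h_1^{s-2}\int|u|^s|K_1''|+C_0Ah_1^2h_2^2+o(\varepsilon),\tag{3.9}$$

$$\operatorname{Var}T_n=\frac{c_0^2}{nh_2}\int K^2+o(\varepsilon^2),\tag{3.10}$$

$$\frac1{c_0}\int k_f^-f\le\frac{\tau^2}{4h_1^2}\int|K_1''|+o(\lambda).\tag{3.11}$$

When $A\le1$ and $a_0\ge a/2$, the constant $C_0$ depends only on $a$. Since $h_1^2h_2^2=O(\varepsilon)$, part (i) follows from Theorem 1.

For (ii), suppose that $R(T_n)\le\varepsilon_n(\gamma)^2$ along a subsequence, and consider the family $f_t$ with $\nu<\gamma$. Then $Q_n(t)=Q_n(0)+o(1)$ uniformly for bounded $t$. For a Taylor estimator this follows from (3.10). For a linear estimator it holds because $n\operatorname{Var}_tT_n=\min_c\int(k-c)^2f_t$ and $f_t/f_0\to1$ uniformly.

Pass to a further subsequence on which $Q_n(0)\to1-y^2$, where $0\le y\le1$. By (3.1), $|B_n(t)|\le y+o(1)$. Hence (3.3) on $[-t,t]$ gives

$$y\ge t(1-y^2+\eta)^{-2}-V_\nu(t)\qquad\text{for all }t>0.$$

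By (2.2), $\nu\le y(1-y^2+\eta)^s$. Letting $\eta\downarrow0$ gives $\nu\le\gamma^0$, and so $\gamma\le\gamma^0$. Together with Theorem 1 and Lemma A.1, this proves (ii).

For (iii), take $\gamma=\gamma^0$ and define the bandwidths by

$$h_1^2=S(y_0)L^2,\qquad\mu_2(K)h_2^2=a^2S(y_0)\sigma^2.$$

Let $K$ be close to the Epanechnikov kernel. Let $K_1$ be a slightly narrowed and smoothed triangular density, so that $\int|K_1''|$ is close to $4$ and $\int|u|^s|K_1''|$ is close to $2$. At these limiting values, with $c_0=a$ and $A=0$, the main terms of (3.9), (3.10) and (3.11) are

$$\lambda ML^sS(y_0)^{s/2}=y_0\varepsilon,\qquad(1-y_0^2)\varepsilon^2,\qquad\lambda.$$

Part (iii) follows by continuity, after decreasing $\lambda$ slightly as in the proof of Theorem 1. □

## APPENDIX

The first two lemmas concern equation (2.3) and involve no probability.

LEMMA A.1. The set $\mathcal N$ is open, and $\gamma^0<\gamma^*\le1$.

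*Proof.* Openness follows from the continuous dependence of $\beta_\gamma$ on $\gamma$.

Since $S\ge1$, we have $\beta_\gamma(t)\ge t-V_\gamma(t)$. By (2.2), the right side increases from $0$ to its maximum $\gamma$. If $\gamma\ge1$, the solution therefore ends before it can become negative. Thus $\gamma^*\le1$.

Now let $\gamma=\gamma^0$, and suppose that $\beta_\gamma$ is never negative. For $t>0$, up to and including the first time at which it reaches $y_0$,

$$\beta_\gamma(t)<tS(y_0)-V_\gamma(t)\le\gamma^0S(y_0)^{s/2}=y_0.$$

So it never reaches $y_0$, and it exists for all $t$. But $tS(y_0)-V_\gamma(t)\to-\infty$, which is a contradiction. Hence $\gamma^0$ belongs to the open set $\mathcal N$. □

The next proof uses two standard devices of optimal control, a value function and its mollification (see Bardi and Capuzzo-Dolcetta, 1997).

LEMMA A.2. For every $\gamma\in\mathcal N$ there are $v_1,\dots,v_J>0$ and a smooth, compactly supported function $b:\mathbb R^J\to(-1,1)$ that satisfies (3.4) on a neighbourhood of $\mathcal X$.

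*Proof.* Choose $\nu\in\mathcal N$ with $\nu>\gamma$. For small $\delta>0$, the solution of $\beta'=S(\beta)-v_\nu$ with $\beta(0)=2\delta$ also takes a negative value. Let $t_1>0$ be the first zero of its derivative, and put

$$\bar\beta(t)=\beta(\min(t,t_1)),\qquad\bar v=v_\nu(t_1)=S(\beta(t_1)),\qquad\bar V(t)=\max_{0\le v\le\bar v}(tv-\nu v^{s/2}).$$

Then $\bar\beta$ is positive and non-decreasing, and $\bar V'=\min(v_\nu,\bar v)$. Hence

$$\bar\beta(t)=2\delta+\int_0^tS(\bar\beta(u))\,du-\bar V(t),\qquad t\ge0.\tag{A.1}$$

Fix $y$ with $\beta(t_1)<y<1$. Choose a grid $0<v_1<\dots<v_J=\bar v$ so fine that

$$\max_j\,(tv_j-\nu v_j^{s/2})\ge\bar V(t)-\delta,\qquad t\ge0.\tag{A.2}$$

This is possible by uniform continuity for $t\le t_1$, and because $\bar v$ is the maximizer for $t\ge t_1$.

Let $U=\{\xi:|\xi_j|<\nu v_j^{s/2}\text{ for all }j\}$. By a *path* we mean a Lipschitz map $(\xi,\zeta)$ from a compact interval, possibly a single point, into $U\times[-y,y]$ such that, almost everywhere,

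$$\dot\xi_j\ge v_j-\omega\quad(1\le j\le J),\qquad\dot\zeta=S(\zeta)-\omega$$

for some bounded measurable $\omega\ge0$.

We claim that no path leads from $\zeta=-y$ to $\zeta=y$. Suppose that one does. Call a time interval of length $2t$ *steep* if $\zeta\le-\bar\beta(t)$ at its left end and $\zeta\ge\bar\beta(t)$ at its right end. The whole time interval is steep. By compactness there is a shortest steep interval $H$, of length $2t>0$.

Let $0\le u<t$. Then $H$ contains an interval on which $\zeta$ passes from $-\bar\beta(u)$ to $\bar\beta(u)$ while $|\zeta|\le\bar\beta(u)$. Its length exceeds $2u$. Otherwise it would be steep, because $\bar\beta$ is non-decreasing, and it would be shorter than $H$. So for every $u<t$, the path spends time at least $2u$ in $H$ with $|\zeta|\le\bar\beta(u)$. Rearranging $|\zeta|$ in increasing order, we find

$$\int_HS(\zeta)\le2\int_0^tS(\bar\beta(u))\,du.$$

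On the other hand $\xi$ stays in $U$, so $\int_H\omega\ge2tv_j-2\nu v_j^{s/2}$ for every $j$. By (A.2) and (A.1),

$$2\bar\beta(t)\le\int_H\dot\zeta\le2\int_0^tS(\bar\beta(u))\,du-2\bar V(t)+2\delta=2\bar\beta(t)-2\delta.$$

This contradiction proves the claim.

For $\xi\in U$, let $b_0(\xi)$ be the supremum of the final values of $\zeta$ over all paths that start with $\zeta=-y$ and end at $\xi$. Then $|b_0|\le y$. Small translates of a path in the variable $\xi$ are again paths, so $b_0$ is lower semicontinuous and hence measurable.

Fix a constant $\omega\ge0$ and a vector $p$ with $p_j\ge v_j-\omega$ for all $j$. For small $t>0$, whenever $\xi$ and $\xi+tp$ lie in $U$,

$$b_0(\xi+tp)\ge b_0(\xi)+t\{S(b_0(\xi))-\omega\}-Ct^2,$$

where $C$ and the range of $t$ depend only on $y$ and $\omega$. To see this, take a path that starts with $\zeta=-y$ and ends at $(\xi,\zeta_0)$. Continue it for time $t$ with $\dot\xi=p$ and $\dot\zeta=S(\zeta)-\omega$. The continuation of $\zeta$ is monotone, and by the claim it cannot reach $y$. Either it stays in $[-y,y]$ and gives a path, or it ends below $-y$. In both cases its final value is at most $b_0(\xi+tp)$. That final value is $\zeta_0+t\{S(\zeta_0)-\omega\}+O(t^2)$, and we let $\zeta_0$ approach $b_0(\xi)$.

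Extend $b_0$ by zero, and let $b$ be its convolution with a smooth probability density supported in a small ball about the origin. The function $S$ is convex and $\mathcal X$ is a compact subset of $U$. Convolving the last display, using Jensen's inequality and letting $t\downarrow0$, we get

$$p\cdot\nabla b\ge S(b)-\omega$$

on a neighbourhood of $\mathcal X$ that does not depend on $p$ or $\omega$. The choice $\omega=0$, $p_j=v_j$ gives the first inequality in (3.4). At any given point, the choice $p_j=v_j-\omega I(\partial_jb>0)$ with $\omega\to\infty$ gives the second. □

When $g'(0)>0$, a cubic TKDE can be written as $n^{-1}\sum\kappa(X_i)$, where

$$\kappa(z)=\frac1wK\Big(\frac{z+\alpha_2z^2+\alpha_3z^3}w\Big)I(|z|\le2w).\tag{A.3}$$

In the remaining lemmas, (A1)–(A3) are in force and the parameter $\theta=(w/\sigma,\alpha_2,\alpha_3)$ stays in a fixed compact set $\Theta\subset(0,\infty)\times\mathbb R^2$.

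LEMMA A.3. Uniformly in $\theta\in\Theta$, we have $\int\kappa^2f=(1+o(1))\,c_0w^{-1}\int K^2$ and

$$\int\kappa f=c_0+\mu_2(K)w^2\{c_2-3c_1\alpha_2+3c_0(2\alpha_2^2-\alpha_3)\}+O(\sigma^s).$$

The first two $\theta$-derivatives of the last remainder are also $O(\sigma^s)$.

*Proof.* For large $n$, the cubic in (A.3) is increasing on $[-2w,2w]$, and its modulus exceeds $w$ when $3w/2\le|z|\le2w$. So $\kappa$ is smooth in $(z,\theta)$. Its $\theta$-derivatives of order at most two are $O(\sigma^{-1})$, have $z$-derivatives $O(\sigma^{-2})$, and vanish for $|z|>C\sigma$. The contribution of $\varrho$ to $\int\kappa f$ is therefore $O(\sigma^s)$, and so are its derivatives.

In the polynomial part, substitute $y=z+\alpha_2z^2+\alpha_3z^3$. The inverse is

$$z=y-\alpha_2y^2+(2\alpha_2^2-\alpha_3)y^3+O(y^4).$$

The integral becomes $\int K(u)p(wu)\,du$, where $p(y)=z'(y)\sum c_jz(y)^j$. Here $p(0)=c_0$, and the coefficient of $y^2$ in $p$ is the expression in braces. The integral is smooth in $(w,\alpha_2,\alpha_3)$ and even in $w$, so what remains is $w^4$ times a smooth function. The formula for $\int\kappa^2f$ follows from the substitution $z=wu$. □

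Let $\hat P=n^{-1}\sum\phi(X_i)$ be a vector of fixed dimension. Assume that $|\phi|\le C/\ell$, and that $\phi$ vanishes outside a subset of $[-r,r]$ of measure at most $C\ell$, where $\sigma\le\ell\le L$. Put

$$D=L^{-s}(\hat P-E\hat P),\qquad\mathcal B=\{d:|d|\le L^{-s}\varepsilon\log n\}.$$

Note that $L^{s-2}|d|\to0$ uniformly on $\mathcal B$, because $\varepsilon/L^2\asymp\lambda L^{s-2}\le C\varepsilon^{(s-2)/s}$.

LEMMA A.4. Let $\theta:\mathcal B\to\Theta$ have uniformly bounded derivatives of orders one and two. The map may depend on $n$ and $f$. Let $\kappa_d$ be (A.3) with parameter $\theta(d)$, and let $G(d)=\int\kappa_df$. Assume that

$$|\nabla G(0)|\le C\varepsilon,\qquad|\nabla^2G(d)|\le C\varepsilon(1+|d|)\quad\text{on }\mathcal B.$$

Let $T$ be bounded by a power of $n$ and equal to $n^{-1}\sum\kappa_D(X_i)$ when $D\in\mathcal B$. Then

$$ET=G(0)+o(\varepsilon),\qquad\operatorname{Var}T=\frac{c_0}{n\,w(0)}\int K^2+o(\varepsilon^2),$$

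and, in $L_1(f)$,

$$k_f=\kappa_0+L^{-s}\nabla G(0)\cdot(\phi-E\hat P)+o(\lambda).$$

*Proof.* Put $\delta=L^{-s}(n\ell)^{-1/2}\asymp\lambda(\sigma/\ell)^{1/2}$. Rosenthal's inequality gives $\|D\|_q=O(\delta)$ for each fixed $q$. Bernstein's inequality gives $P(D\notin\mathcal B)\le C\exp(-\log^2n/C)$. By (2.1), a polynomially bounded statistic that vanishes when $D\in\mathcal B$ is therefore negligible in all three assertions. So we may replace $T$ by $T\,I(D\in\mathcal B)$.

Let $\Delta(d)=n^{-1}\sum\kappa_d(X_i)-G(d)$. Let $F_n$ and $F$ be the empirical and true distribution functions. Integration by parts shows that the first two derivatives of $\Delta$ are bounded on $\mathcal B$ by $CW$, where

$$W=\sigma^{-2}\int_{-C\sigma}^{C\sigma}\big|(F_n-F)(z)-(F_n-F)(-C\sigma)\big|\,dz.$$

By the inequalities of Minkowski and Rosenthal, $\|W\|_4=O((n\sigma)^{-1/2})=O(\varepsilon)$. Define $N$ by

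$$T\,I(D\in\mathcal B)=\frac1n\sum_{i=1}^n\kappa_0(X_i)+\nabla G(0)\cdot D+\nabla\Delta(0)\cdot D+N.\tag{A.4}$$

When $D\in\mathcal B$, Taylor's formula gives $|N|\le C|D|^2\{\varepsilon(1+|D|)+W\}$. Hence $\|N\|_2=O(\varepsilon\delta^2)$. The second and third terms of (A.4) are $O(\varepsilon\delta)$ in $L_2$. With Lemma A.3, this proves the assertions about the mean and the variance.

The first two terms of (A.4) are linear estimators, and they supply the stated main terms of $k_f$. The third has the form $n^{-2}\sum_{i,j}\chi(X_i)\cdot\tilde\phi(X_j)$, where $\chi$ and $\tilde\phi$ are centred, $E|\chi|\le C$ and $|\tilde\phi|\le CL^{-s}/\ell$. The terms with $i\ne j$ have equivalent kernel zero. The diagonal has kernel $n^{-1}\chi\cdot\tilde\phi$, whose $L_1(f)$ norm is $O(L^{-s}/(n\ell))=O(\lambda\varepsilon)$.

Finally, $N$ depends only on the observations that fall in a set $\mathcal E$ of probability $O(\ell)$. If $k^N$ is its equivalent kernel, then $k^N-EN$ has mean zero and is constant outside $\mathcal E$. By the Cauchy–Schwarz inequality and (2.1),

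$$\int|k^N|f\le|EN|+2\int_{\mathcal E}|k^N-EN|f\le C(n\ell)^{1/2}\|N\|_2=O(\lambda^2).\qquad\square$$
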